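# Sharp limits on bias, Pareto efficiency and worst-case risk for tail index estimators based on the top log-spacings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularised regression estimators of the tail index aim to remove the bias of the Hill estimator while keeping its variance. We determine how far this is possible for arbitrary estimators based on the top $k$ log-spacings, over a Hall-type class with known second-order parameter. Let the standardised worst-case bias be at most $B\to\infty$, asymptotically a fraction $\kappa<1$ of that of the Hill estimator. Let the standardised worst-case mean squared error (MSE) be at most $e^{(\nu+o(1))B^2}$. If the higher-order bias is $o(B)$, the least excess MSE at the strict Pareto law is $e^{-(\Phi(\kappa,\nu)+o(1))B^2}$, where $\Phi$ is the value of an obstacle problem. We evaluate $\Phi$ by complete elliptic integrals when $\nu=\infty$, and through a linear integral equation when $\kappa=0$. At exactly the Hill variance, bias reduction becomes possible when the squared standardised bias of the Hill estimator passes $\frac12\log k$. Regularised weighted least squares has exponent at most $1/2$ for every data-driven penalty, whereas $\Phi>1/2$ whenever $\nu>0$.

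**Keywords and Phrases:** Statistics of extremes; tail index; bias reduction; regularisation; constrained risk; obstacle problem.

**MSC 2010:** 62G32, 62C20, 31A05.

## 1 Introduction

A distribution $F$ is of Pareto type if its tail quantile function is $U(x)=x^\gamma\ell(x)$, with $\ell$ slowly varying and tail index $\gamma>0$. Given the order statistics $X_{1,n}\le\dots\le X_{n,n}$ of an i.i.d. sample, inference on $\gamma$ is commonly based on the weighted log-spacings
$$T_j=j\{\log X_{n-j+1,n}-\log X_{n-j,n}\},\qquad 1\le j\le k.$$

- **Assumption 1:** $k\to\infty$ and $k/n\to0$ as $n\to\infty$.

The Hill estimator [2] is $H=k^{-1}\sum_jT_j$. It has variance $\gamma^2/k$ under a strict Pareto law and is in general biased otherwise. Regression of $T_j$ on $(j/(k+1))^{-\rho}$, where $\rho<0$ is the second-order parameter, removes the leading bias but multiplies the variance by $(1-\rho)^2/\rho^2$ [3, 4, 5]. The corrected Hill estimator [6] avoids this cost by estimating the bias from many more than $k$ order statistics.

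Buitendag, Beirlant and de Wet [7] instead shrink the regression slope with a ridge penalty. Ocran, Minkah, Kallah-Dagadu and Doku-Amponsah [1] combine a data-driven penalty with random weights. They seek three properties together: the Hill variance, reduced bias and a vanishing MSE. We find the limit of this programme for all estimators based on $T_1,\dots,T_k$, with $\rho$ known.

Existing lower bounds for the tail index concern rates [8], local minimax risks [9] and lengths of bias-robust confidence sets [10]. The closest results to ours concern a normal mean. If the bias is at most $B$ everywhere, the two-point $\chi^2$ inequality used in [12, 13] shows that the variance at the origin is at least $e^{-(1+o(1))B^2}$. Soft thresholding gives $e^{-(1/2+o(1))B^2}$, which is optimal when the whole MSE must be at most about $B^2$ [11]. We identify the exact exponent, which lies between these values and depends on both the fraction of bias removed and the permitted MSE.

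Several of our tools are borrowed:

- the relation between a prescribed mean function and the variance at a point, as in [14];
- unbiased estimation of approximating polynomials, as in [15];
- analytic continuation in lower bounds, as in [16];
- Schwarz functions [17] and the conformal parametrisation of free boundaries from seepage theory [18].

## 2 Estimation Methods

Fix $\rho=-r<0$, $\beta_0\in(0,1)$ and a non-increasing function $\omega\ge0$ with $\omega(\infty)=0$ and $\beta_0+\omega(1)<1$. The choice $\omega\equiv0$ is allowed.

- **Assumption 2:** $F$ belongs to the class $\mathcal P$ of laws with positive, absolutely continuous $U$ such that, for $x\ge1$,
$$\frac{xU'(x)}{U(x)}=\gamma\{1+\beta x^\rho+R(x)\},\qquad \gamma>0,\quad|\beta|\le\beta_0,\quad|R(x)|\le x^\rho\omega(x).$$

Both assumptions hold throughout. The strict Pareto laws have $\beta=0$ and $R=0$, and $\mathbb E_\gamma$ refers to them. An *estimator* is any function of $T_1,\dots,T_k$ and of independent auxiliary randomness. It may depend on $n$ and on $\mathcal P$.

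Let $V$ be the $(k+1)$-th smallest of the uniform variables $1-F(X_i)$. Put
$$S_1=\frac1{1+r},\quad S_2=\frac{r^2}{(1+2r)(1+r)^2},\quad\sigma=\frac{S_1}{\sqrt{S_2}},\quad\tau=\beta_0\mathbb EV^r,\quad A=\tau\sqrt{kS_2}.$$
Then $\tau\sim\beta_0(k/n)^r$, so $A^2=o(k)$. We judge an estimator by
$$\operatorname{Bias}(\hat\gamma)=\sup_{\mathcal P}\frac{\sqrt k\,|\mathbb E\hat\gamma-\gamma|}{\sigma\gamma},\qquad \operatorname{Risk}(\hat\gamma)=\sup_{\mathcal P}k\,\mathbb E\Big(\frac{\hat\gamma}\gamma-1\Big)^2,$$
$$\operatorname{Exc}(\hat\gamma)=\sup_{\gamma>0}\,(k+1)\,\mathbb E_\gamma\Big(\frac{\hat\gamma}\gamma-1\Big)^2-1.$$
The excess vanishes for $kH/(k+1)$. Also $\operatorname{Bias}(H)\sim A$ whenever $\liminf A>0$, by (5) and (6) below.

### 2.1 The proposed estimators

A ridge estimator subtracts from $H$ a shrunken estimate of the bias. We subtract an unbiased estimate of a polynomial in the bias.

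Fix $\chi\in(0,1)$ and a block size $d\ge2$. List the log-excesses $\log(X_{n-j+1,n}/X_{n-k,n})$ in random order as $Y_1,\dots,Y_k$. Form $M=\lfloor(1-\chi)k/d\rfloor$ blocks of size $d$, and let $\tilde\gamma$ be the mean of the remaining $Y_i$.

In a block with values $Y_{(1)}\ge\dots\ge Y_{(d)}$, put $Y_{(d+1)}=0$ and $T'_j=j(Y_{(j)}-Y_{(j+1)})$. Let $C_j$ be the $r$-th moment of the $j$-th smallest of $d$ uniform variables. The $C_j$ have average $S_1$, and $S_{2,d}=d^{-1}\sum_j(C_j-S_1)^2\to S_2$ as $d\to\infty$. The least squares slope of the block is
$$\hat b=\frac1{dS_{2,d}}\sum_{j=1}^d(C_j-S_1)T'_j .$$

Let $\mathcal U_j(\zeta_1,\dots,\zeta_M)$ be the average of all products of $j$ distinct arguments. For a polynomial $m(z)=\sum_{j=1}^Nc_jz^j$ with $N<M$, and with $t=(1-\chi)\sqrt{kS_2}$, define
$$\hat\gamma_a=aH-\Delta,\qquad \Delta=\frac{S_1\tilde\gamma}{t}\sum_{j=1}^Nc_j\,\mathcal U_j\Big(\frac{t\hat b_1}{\tilde\gamma},\dots,\frac{t\hat b_M}{\tilde\gamma}\Big).\tag{1}$$

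#### 2.1.1 Asymptotic properties and optimality

Let $\kappa\in[0,1)$, $\nu\in[0,\infty]$ and $J=[-1/\kappa,1/\kappa]$, with $J=\mathbb R$ if $\kappa=0$. Call a subharmonic function $u$ on $\mathbb C$ *admissible with constant $L$* if
$$u\le0\text{ on }J,\qquad u(x_0)=0\text{ for some }x_0\in[-1,1],$$
$$2u(z)\le\min\{|z|^2-L,\ \nu+\operatorname{dist}(z,J)^2\}\quad\text{for all }z.$$
Let $\Phi(\kappa,\nu)\in[0,1]$ be the supremum of these constants. We consider bias levels $B=B_n$ with
$$B\to\infty,\qquad B/A\to\kappa\in[0,1).\tag{2}$$
For the upper bounds we also need
$$A\,\omega(n/2k)=o(B),\tag{3}$$
which is automatic if $\kappa>0$ or $\omega\equiv0$. Write $\|m\|_\theta^2=\sum_{j\ge1}m^{(j)}(\theta)^2/j!$.

**Lemma 1.** Assume (2), and let $\nu\in(0,\infty]$ and $\eta\in(0,1)$. There are $c,C>0$ such that, for large $n$, some real polynomial $m$ with $m(0)=0$ and degree at most $CA^2$ satisfies, for all $\theta\in[-A,A]$,
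$$|m(\theta)-\theta|\le(1-c)B,\qquad\|m\|_\theta^2\le e^{(1-c)\nu B^2},\qquad\|m\|_0^2\le e^{-(\Phi(\kappa,\nu)-\eta)B^2}.$$

**Lemma 2.** Assume (2) and (3), and let $\nu\in(0,\infty]$ and $\eta\in(0,1)$. One can choose $\chi$, $d$ and $m$ so that, for large $n$ and all $a\in[1-k^{-1/2},1]$,
$$\operatorname{Bias}(\hat\gamma_a)\le B,\qquad\operatorname{Risk}(\hat\gamma_a)\le e^{\nu B^2},$$
$$\mathbb E_\gamma\Delta=\mathbb E_\gamma H\Delta=0,\qquad k\,\mathbb E_\gamma\Delta^2\le\gamma^2e^{-(\Phi(\kappa,\nu)-\eta)B^2}.$$

No estimator has a better exponent.

**Theorem 3.** Assume (2) and let $\nu\in[0,\infty]$. Every sequence of estimators with
$$\operatorname{Bias}(\hat\gamma)\le B,\qquad\limsup B^{-2}\log\operatorname{Risk}(\hat\gamma)\le\nu\tag{4}$$
satisfies
$$\operatorname{Exc}(\hat\gamma)\ge\exp\{-(\Phi(\kappa,\nu)+o(1))B^2\}.$$
If (3) also holds, some sequence satisfying (4) attains this bound.

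**Theorem 4.**

i. $\Phi(\kappa,0)=1/2$.

ii. With $\mathbf K$ and $\mathbf E$ the complete elliptic integrals of modulus $\kappa$,
$$\Phi(\kappa,\infty)=\int_0^1\sqrt{\frac{1-x^2}{1-\kappa^2x^2}}\,dx=\frac{\mathbf E(\kappa)-(1-\kappa^2)\mathbf K(\kappa)}{\kappa^2},$$
where the last expression is read as a limit at $\kappa=0$.

iii. For $0<q<1$ let
$$(\mathcal K\varphi)(s)=\frac1\pi\int_0^1\frac{\varphi(x)\,dx}{1-q^2s^2x^2}.$$
The system $f=1+2q\mathcal Kg$, $g=\mathcal Kf$ has a unique continuous solution on $[0,1]$. The map $q\mapsto\nu=q^2g(1)^2$ is an increasing homeomorphism of $(0,1)$ onto $(0,\infty)$, and
$$\Phi(0,\nu)=\tfrac12f(1)^2-q^2g(1)^2.$$

iv. $\Phi(0,\nu)=\frac12+\frac2\pi\sqrt\nu+O(\nu)$ as $\nu\to0$, and $\Phi(\kappa,\nu)>1/2$ for all $\kappa$ and all $\nu>0$.

The lower bound in Theorem 3 is a case of the next lemma, which also covers a constraint on the variance.

**Lemma 5.** Suppose that $\liminf A>0$ and $\operatorname{Bias}(\hat\gamma)\le B\le A$. Put
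$$e_n=\min\Big\{\operatorname{Exc}(\hat\gamma),\ \sup_\gamma\frac{k\operatorname{Var}_\gamma\hat\gamma}{\gamma^2}-1+\frac{2\sigma B}{\sqrt k}\Big\}.$$

i. If $A$ is bounded and $\limsup e_n\le0$, then $A-B\to0$.

ii. Under (2) and (4), $e_n\ge\exp\{-(\Phi(\kappa,\nu)+o(1))B^2\}$.

## 3 Applications

We first return to the three aims of [1]. Let $0\le\varepsilon_n\to0$ and $\Lambda=-\log(\varepsilon_n+k^{-1/2})$. Say that $\hat\gamma$ *keeps the Hill variance* if
$$\operatorname{Var}_\gamma\hat\gamma\le(1+\varepsilon_n)\gamma^2/k\quad\text{for all }\gamma>0.$$
This concerns the actual variance, not that of a limit law. For $p\in(0,\infty]$, let $B_p^*$ be the infimum of $\operatorname{Bias}(\hat\gamma)$ over such estimators with $\operatorname{Risk}(\hat\gamma)\le e^{p\Lambda}$.

**Theorem 6.**

i. If $\liminf A>0$ and $\limsup A^2/\Lambda\le1$, then $B_\infty^*/A\to1$.

ii. If $A^2/\Lambda\to\alpha\in(1,\infty]$, then $B_\infty^*/A\to\kappa$, where $\mathbf E(\kappa)-(1-\kappa^2)\mathbf K(\kappa)=1/\alpha$.

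iii. If $A^2/\Lambda\to\infty$ and $A\,\omega(n/2k)=o(\sqrt\Lambda)$, then $B_p^*\sim\sqrt{\Lambda/\Phi(0,\nu)}$, where $\nu\in(0,\infty]$ is the unique solution of $\nu=p\,\Phi(0,\nu)$.

Part (i) includes the usual regime in which $A$ tends to a positive constant. There, a variance of $(1+o(1))\gamma^2/k$ rules out removing any fixed fraction of the worst-case bias.

At exactly the Hill variance, $\Lambda=\frac12\log k$, and bias reduction starts when $A^2$ passes this value. The reason is that multiplying $H$ by $1-k^{-1/2}$ adds only $O(1)$ to the standardised bias and frees a relative variance of order $k^{-1/2}$. In case (iii), subject to a worst-case MSE of at most $\gamma^2k^{p/2-1}$, the least worst-case relative bias is then asymptotic to
$$\frac{\sqrt{1-2\rho}}{|\rho|}\sqrt{\frac{\log k}{2\Phi(0,\nu)\,k}}.$$

The second application concerns the estimator of [1] itself. It is the intercept minimising
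$$\sum_{j=1}^kW_j\{T_j-\gamma-b(j/(k+1))^{r}\}^2+\lambda kb^2,$$
averaged over random weights $W_j\in[1-j/(k+1),1]$ drawn independently of the data.

**Corollary 7.** Let $\hat\gamma$ be this estimator with the true $\rho$ and any data-driven $\lambda\in[0,\infty]$, possibly multiplied by a constant $1+O(k^{-1/2})$.

i. If (2) holds and $\operatorname{Bias}(\hat\gamma)\le B$, then $\operatorname{Exc}(\hat\gamma)\ge e^{-(1/2+o(1))B^2}$.

ii. If $\hat\gamma$ keeps the Hill variance and $A^2/\Lambda\to\infty$, then $\operatorname{Bias}(\hat\gamma)\ge(1+o(1))\sqrt{2\Lambda}$.

By Theorem 4(iv), this bias exceeds the optimum in Theorem 6(iii) by a constant factor for every $p>0$.

## 4 Conclusion

For estimators based on the top $k$ log-spacings, over the class $\mathcal P$ with known $\rho$:

- under (2) and (3), $\Phi$ is the exact exponent linking bias, worst-case MSE and efficiency at the Pareto law;
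- at exactly the Hill variance, bias reduction has a sharp threshold at $A^2=\frac12\log k$;
- no choice of penalty in [1] passes the exponent $1/2$, and any estimator that does has a standardised worst-case MSE exponential in $B^2$.

When $\kappa>0$ and $0<\nu<\infty$, we have only the variational description of $\Phi$. The estimators (1) serve to show that the bounds are sharp, and we make no claim about their finite-sample behaviour.

## 5 Proofs

Constants $c,C>0$ may change from line to line and do not depend on $n$ or $F$. We write $z=x+iy$. Standard facts on subharmonic functions are in [20].

Given $V$, the $Y_i$ are independent copies of
$$\gamma\int_0^\xi\{1+\beta V^re^{-rs}+R(e^s/V)\}\,ds,$$
where $\xi$ is standard exponential. The integrand lies between a positive constant and $2$. By Rényi's representation, $T_j'=\gamma\xi_j\{1+O(V^r)\}$, where the $\xi_j$ are i.i.d. standard exponential and independent of $V$. If $R=0$, the error term is $O(|\beta|V^r)$. The identity $j\,\mathbb E\int_s^{s+\xi/j}\varphi=\mathbb E\varphi(s+\xi/j)$ gives
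$$\mathbb E(T_j'\mid V)=\gamma\{1+\beta V^rC_j+O(V^r\omega(1/V))\}.\tag{5}$$
Taking $d=1$ gives the same formula for $H$, with $S_1$ in place of $C_j$.

The beta law of $V$ gives $\mathbb EV^r\sim(k/n)^r$, $\operatorname{Var}(V^r/\mathbb EV^r)=O(1/k)$ and $\mathbb E(nV/k)^j\le(1+j/k)^j$ for integers $j\ge1$. Chernoff's bound gives
$$\mathbb P(|nV/k-1|>s)\le2e^{-ck\min(s,s^2)},\quad\text{hence}\quad k\,\mathbb E\{V^{2r}\omega(1/V)^2\}\le CA^2\omega(n/2k)^2+o(1).\tag{6}$$

### Proof of Lemma 1

It suffices to obtain the last bound with $4\eta$ in place of $\eta$. If $\nu=\infty$, all bounds involving $\nu$ are omitted.

*Step 1: a weight with room to spare.* Take an admissible $u$ with constant $L\ge\max(0,\Phi-\eta)$. Put $a_0=\eta\min(1,\nu)/12$. For $\lambda>1$ let $x_1=x_0/\lambda$ and
$$\varphi(z)=(1-\eta)u(\lambda z)+a_0(x_1^2-\operatorname{Re}z^2).$$
This function is subharmonic and $\varphi(x_1)=0$. We have $2a_0(x_1^2-\operatorname{Re}z^2)+a_0|z|^2\le2a_0+3a_0y^2$. So, for $\lambda$ close to $1$,
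$$2\varphi(z)+a_0|z|^2\le\Psi(z):=\min\big\{(1-\tfrac\eta2)|z|^2-L+2\eta,\ (1-\tfrac\eta2)(\nu+\operatorname{dist}(z,J)^2)\big\}.\tag{7}$$

Let $I=\{x\in\mathbb R:\lambda^{-1/2}\le|x|\le\lambda/\kappa\}$. For $\lambda$ close to $1$ there is $\varrho>0$ such that
$$\varphi(\zeta)\le-cx^2\qquad(x\in I,\ |\zeta-x|\le\varrho).\tag{8}$$

To see this when $\kappa>0$, it suffices by upper semicontinuity to check that $\varphi<0$ on the compact set $I$. This is clear if $\lambda x\in J$. Otherwise $\lambda x$ is near an endpoint of $J$, so as $\lambda\downarrow1$ we have $u(\lambda x)\le o(1)$ and $x^2-x_1^2\ge\kappa^{-2}-1-o(1)$.

When $\kappa=0$, the Phragmén–Lindelöf principle in sectors of angle $\pi/4$ gives $u(z)\le|xy|$ for $|y|\le|x|$. Since $x_1^2\le x^2/\lambda$ on $I$, (8) follows. Fix such a $\lambda$.

*Step 2: an entire function.* We use the Ohsawa–Takegoshi theorem [19] in the following form. If $\phi$ is subharmonic on $\mathbb C$ and $\phi(z_0)=0$, there is an entire $G$ with $G(z_0)=1$ and
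$$\int_{\mathbb C}|G|^2e^{-\phi}(1+|z-z_0|^2)^{-2}\,dx\,dy\le C,$$
where $C$ is absolute. Apply it to $\phi=B^2\varphi$ at $x_1$. The mean value inequality gives, for every $\varrho\in(0,1)$,
$$|G(z)|^2\le C_\varrho(1+|z|)^4\exp\Big\{B^2\sup_{|\zeta-z|\le\varrho}\varphi(\zeta)\Big\}.\tag{9}$$
Define
$$P(z)=G(z)\overline{G(\bar z)}+G(-z)\overline{G(-\bar z)},\quad Z=\int_0^{\lambda/\kappa}xP(x)\,dx,\quad m_0(z)=\frac zZ\int_0^z\zeta P(\zeta)\,d\zeta.$$
Then $P$ is even and non-negative on $\mathbb R$, $Z$ is finite by (8) and (9), and $m_0$ is odd and real on $\mathbb R$.

For each $\iota>0$, (9) and upper semicontinuity give $|G|\le Ce^{\iota B^2}$ on a fixed disc about $x_1$. By Cauchy's estimate, $|G|\ge1/2$ on an interval of length $ce^{-\iota B^2}$ about $x_1$. Hence $Z\ge e^{-o(B^2)}$.

On $[0,\lambda/\kappa]$ we have $0\le x-m_0(x)\le x$. For $x\ge\lambda^{-1/2}$ we also have $x-m_0(x)\le Z^{-1}\int_x^{\lambda/\kappa}s^2P(s)\,ds$, which tends to $0$ uniformly by (8) and (9). Thus $|m_0(x)-x|\le\lambda^{-1/2}$ for $|x|\le\lambda/\kappa$ and large $n$.

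Next, (7) and (9), with $\varrho\to0$ slowly, give
$$|P(z)|^2\le\exp\{B^2(\Psi(z)-a_0|z|^2/2+o(1))\}$$
uniformly in $z$. As $\Psi$ is non-decreasing along rays from $0$, it follows that $|m_0'(z)|^2\le\exp\{B^2(\Psi(z)+o(1))\}$.

Put $m_1(z)=Bm_0(z/B)=\sum_jc_jz^j$. Orthogonality of monomials gives
$$\|m_1\|_\theta^2\le\frac1\pi\int_{\mathbb C}|m_1'(\theta+z)|^2e^{-|z|^2}\,dx\,dy.$$
The first term in $\Psi$ yields $\|m_1\|_0^2\le e^{-(L-2\eta-o(1))B^2}$. For $|\theta|\le A$ we have $\operatorname{dist}(\theta/B,J)=o(1)$, so the second term yields $\|m_1\|_\theta^2\le e^{((1-\eta/2)\nu+o(1))B^2}$.

*Step 3: truncation.* Integrating $|m_1'|^2$ against $e^{-(1-\eta/3)|z|^2}$ shows that $j!\,c_j^2\le e^{CB^2}(1-\eta/3)^j$. Let $\mathcal N$ be a standard complex normal variable. For $|\theta|\le A$,
$$\mathbb E|\theta+\mathcal N|^{2j}\le j!\,(1-\tfrac\eta4)^{-j}\,\mathbb Ee^{(1-\eta/4)|\theta+\mathcal N|^2}\le j!\,(1-\tfrac\eta4)^{-j}e^{CA^2}.$$
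Hence, if $N$ is a sufficiently large multiple of $A^2$, the tail $m_2=\sum_{j>N}c_jz^j$ satisfies
$$m_2(\theta)^2+\|m_2\|_\theta^2=\mathbb E|m_2(\theta+\mathcal N)|^2\le1.$$
Truncation does not increase $\|\cdot\|_0$, so $m=m_1-m_2$ has the required properties. ∎

### Proof of Lemma 2

Take $m$ from Lemma 1, applied with $\eta/2$, and call the resulting constant $c_0$. Choose $\chi<c_0$, and then $d$ with $S_{2,d}>(1-\chi)S_2$. Note that $N=o(M)$.

Put $\mu=\mathbb E(\hat b_1\mid V)$. By (5),
$$\mu=\gamma\beta V^r+O(\gamma V^r\omega(1/V)),\qquad\mathbb E(H\mid V)=\gamma+S_1\mu+O(\gamma V^r\omega(1/V)).\tag{10}$$
Also $\operatorname{Var}(\hat b_1\mid V)=\gamma^2\{(dS_{2,d})^{-1}+O(V^r)\}$.

Given $(V,\tilde\gamma)$, the variables $\zeta_i=t\hat b_i/\tilde\gamma$ are i.i.d. with mean $\theta=t\mu/\tilde\gamma$ and some variance $v$. Expanding the products gives
$$\sum_jc_j\,\mathcal U_j(\zeta)=m(\theta)+\sum_{j\ge1}\frac{m^{(j)}(\theta)}{j!}\,\mathcal U_j(\zeta-\theta).$$
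The statistics $\mathcal U_j(\zeta-\theta)$ are centred and orthogonal, with variances $v^j/\binom Mj\le j!\{v/(M-N)\}^j$. Therefore
$$\mathbb E(\Delta-S_1\mu\mid V,\tilde\gamma)=\frac{S_1\tilde\gamma}t\{m(\theta)-\theta\},\qquad\operatorname{Var}(\Delta\mid V,\tilde\gamma)\le\frac{S_1^2\tilde\gamma^2}{t^2}\sum_{j\ge1}\frac{m^{(j)}(\theta)^2}{j!}\Big(\frac v{M-N}\Big)^j.\tag{11}$$

Let $\mathcal G=\{nV/k\le1+\iota,\ \tilde\gamma\ge(1-\iota)\gamma\}$. For a small fixed $\iota$ and large $n$, the choices of $t$ and $d$ give $|\theta|\le A$ and $v\le M-N$ on $\mathcal G$. Moreover $\mathbb P(\mathcal G^c)\le e^{-ck}$.

To control $\mathcal G^c$, put $\Xi=2+nV/k+\gamma/\tilde\gamma+\tilde\gamma/\gamma$. Both $|\theta|/A$ and $v/(M-N)$ are at most $\Xi^C$. Cauchy–Schwarz gives $|m(z)|\le\|m\|_0e^{A^2/2}(1+|z|/A)^N$, so
$$m(\theta)^2+\|m\|_\theta^2=\mathbb E|m(\theta+\mathcal N)|^2\le\Xi^{CA^2}.$$
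Thus $\mathbb E\{(\Delta-S_1\mu)^2\mid V,\tilde\gamma\}\le\gamma^2\Xi^{CA^2}$. The ratio $\tilde\gamma/\gamma$ is within constant factors of a mean of at least $\chi k$ standard exponentials, so $\mathbb E\,\Xi^j\le C^j$ for $j=o(k)$. Since $A^2=o(k)$, Cauchy–Schwarz gives
$$\mathbb E\{(\Delta-S_1\mu)^2\mathbf 1_{\mathcal G^c}\}\le\gamma^2e^{-ck}.$$

Now use $S_1/t=\sigma/((1-\chi)\sqrt k)$, $\mathbb E\tilde\gamma=\gamma(1+o(1))$ and $\operatorname{Var}(H\mid V)\le C\gamma^2/k$. From (3), (6), (10) and (11),
$$\operatorname{Bias}(\hat\gamma_a)\le\frac{1-c_0}{1-\chi}B+o(B),\qquad\operatorname{Risk}(\hat\gamma_a)\le C\big(B^2+e^{(1-c_0)\nu B^2}\big).$$

Under a Pareto law, $\mu=\theta=0$. Hence $\mathbb E_\gamma\Delta=0$ and $k\,\mathbb E_\gamma\Delta^2\le\gamma^2(C\|m\|_0^2+e^{-ck})$. The $Y_i$ are then i.i.d. exponential and $\Delta/H$ is scale invariant, so $\Delta/H$ is independent of $H$. This gives $\mathbb E_\gamma(\Delta/H)=0$, and then $\mathbb E_\gamma H\Delta=0$. ∎

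### Proof of Lemma 5

*Step 1: the estimator is close to a multiple of $H$.* We may assume $e_n<\infty$. The function $h(\gamma)=\mathbb E_\gamma\hat\gamma/\gamma$ is smooth and satisfies $|h-1|\le\sigma B/\sqrt k$. By the mean value theorem in $\log\gamma$, $|\gamma h'(\gamma)|$ takes arbitrarily small values.

For a given $\gamma_0$ put $a=h(\gamma_0)$, $D=\hat\gamma-aH$ and $\delta^2=k\,\mathbb E_{\gamma_0}D^2/\gamma_0^2$. The score is $k(H-\gamma_0)/\gamma_0^2$, so $\operatorname{Cov}_{\gamma_0}(D,H)=\gamma_0^3h'(\gamma_0)/k$. Hence
$$k\operatorname{Var}_{\gamma_0}\hat\gamma/\gamma_0^2=a^2+\delta^2+2a\gamma_0h'(\gamma_0).$$
We have $a^2\ge1-2\sigma B/\sqrt k$ and $a^2/k+(a-1)^2\ge1/(k+1)$. So $\gamma_0$ can be chosen with $\delta^2\le e_n+e^{-k}$.

Replacing $\hat\gamma(T)$ by $\hat\gamma(\gamma_0T)/\gamma_0$, we take $\gamma_0=1$. We may assume $\delta\le1$.

*Step 2: an analytic submodel.* For $|\theta|\le A$ let $\mathbb E^\theta$ refer to the law with
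$$R=0,\qquad\beta=\beta_0\theta/A,\qquad\gamma=\gamma_\theta:=(1+\sigma\theta/\sqrt k)^{-1}.$$
By (5), $\mathbb E^\theta H=1$ and $\operatorname{Var}^\theta H=O(1/k)$.

Put $\alpha=1/\gamma$ and $b=\beta V^r$. Given $V$, the density of $Y_i$ relative to the standard exponential law is
$$l(s)=\frac{\alpha e^{s-w}}{1+be^{-rw}},\qquad\text{where}\quad w=\alpha s-\frac br(1-e^{-rw}).$$
For complex $(\alpha,b)$ in a small fixed neighbourhood of $(1,0)$, the equation for $w$ is a contraction on the disc $|w-\alpha s|\le1$. So $l(s)$ is holomorphic in $(\alpha,b)$ there, with $|l(s)|^{\pm1}\le Ce^{s/8}$. By the identity theorem, $\int l(s)e^{-s}ds=1$. The bound on $l$ also holds for real $\alpha$ near $1$ and all real $|b|\le\beta_0$.

At $(1,0)$ we have $\partial_\alpha l=1-s$ and $\partial_bl=\{1-(1+r)e^{-rs}\}/r$. Consequently
$$\int_0^\infty(S_1\partial_\alpha l+\partial_bl)^2e^{-s}\,ds=S_2.$$

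Let $l_z$ correspond to $(\alpha-1,b)=z(kS_2)^{-1/2}(S_1,V^r/\mathbb EV^r)$. For real $z=\theta$ this is the submodel above. Put $\mathcal W=\{|nV/k-1|\le\sqrt\tau\}$. Cauchy's estimates and dominated convergence give
$$\int\frac{|l_z|^2}{l_\theta}e^{-s}ds=1+\int\frac{|l_z-l_\theta|^2}{l_\theta}e^{-s}ds=1+(1+o(1))\frac{|z-\theta|^2}k,\tag{12}$$
uniformly on $\mathcal W$, for real $|\theta|\le A$ and complex $|z|\le\sqrt{k\tau}$. Note that $\sqrt{k\tau}/A\to\infty$.

The function $G(z)=\sqrt k\,\mathbb E^0\{D\mathbf 1_{\mathcal W}\prod_il_z(Y_i)\}$ is holomorphic in this disc. By (12) and Cauchy–Schwarz, under $\mathbb E^0$ and $\mathbb E^\theta$ respectively,
$$|G(z)|\le\delta e^{(1+o(1))|z|^2/2},\qquad|G(z)|\le\sqrt k\,|\mathbb E^\theta D|+(k\operatorname{Var}^\theta D)^{1/2}e^{(1+o(1))|z-\theta|^2/2}.\tag{13}$$
Here $\sqrt k\,|\mathbb E^\theta D|\le C(B+|\theta|)$ and $k\operatorname{Var}^\theta D\le C(1+\operatorname{Risk}(\hat\gamma))$.

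For real $\theta$ the event $\mathcal W^c$ is negligible. Indeed, $\int l_\theta^2e^{-s}ds$ is always at most $C$, and it is at most $1+C_\lambda\tau^2$ when $nV/k\le1+\lambda$. Under $\mathbb E^0$, $D$ is independent of $V$. For a large fixed $\lambda$, (6) therefore gives
$$|\sqrt k\,\mathbb E^\theta D-G(\theta)|\le2e^{C_\lambda k\tau^2-ck\tau}+2C^ke^{-ck\lambda}=o(1),$$
because $\tau\to0$ and $k\tau\to\infty$.

Put $m(z)=\{G(-z)-G(z)\}/(2\sigma)$. Since $\mathbb E^\theta D=\mathbb E^\theta\hat\gamma-a$, the bias constraint yields
$$|m(\theta)-\theta|\le(1+o(1))B+o(1+|\theta|),\qquad|\theta|\le A.\tag{14}$$
In case (i), $\delta\to0$, so $m(A)\to0$ by (13). Then (14) proves (i).

*Step 3: passage to the obstacle problem.* If (ii) fails, then $\delta^2\le e^{-LB^2}$ along a subsequence, for some $L>\Phi(\kappa,\nu)$. As $m$ is odd, the functions
$$u_n(z)=B^{-2}\log|m(Bz)/(Bz)|$$
are subharmonic on discs exhausting $\mathbb C$. Apply (13) with $\theta$ the point of $[-A,A]$ nearest to $\pm Bz$, and use the maximum principle where $|Bz|<1$. This gives, locally uniformly,
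$$2u_n(z)\le\min\{|z|^2-L,\ \nu+\operatorname{dist}(z,J)^2\}+o(1).$$
By (14), $u_n\le o(1)$ on $[-A/B,A/B]$, and $u_n(x)\to0$ for $1<x<1/\kappa$. The two-constants theorem in slit discs extends the first of these bounds to $u_n(z)\le C\operatorname{dist}(z,J)^{1/2}+o(1)$ on compact sets.

The upper semicontinuous regularisation $u$ of $\limsup u_n$ is subharmonic. It satisfies the displayed bound without the $o(1)$, and $u\le0$ on $J$. It vanishes on $(1,1/\kappa)$, and hence at $1$ by upper semicontinuity. So $u$ is admissible with constant $L$, a contradiction. ∎

### Proof of Theorem 3

The lower bound is Lemma 5(ii). For $\nu>0$, apply Lemma 2 with $a=k/(k+1)$. Then $\operatorname{Exc}(\hat\gamma_a)=(k+1)\mathbb E_\gamma\Delta^2/\gamma^2$, and we let $\eta\to0$ slowly. For $\nu=0$, apply the same construction with a positive $\nu'$ tending to $0$ slowly, using $\Phi(\kappa,\nu')\ge\Phi(\kappa,0)$. ∎

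### Proof of Theorem 4

Replacing $u(z)$ by $u(-z)$, we may always take $x_0\ge0$.

**i.** The function $\{y^2-(1-|x|)_+^2\}/2$ is admissible with constant $1/2$.

Conversely, let $u$ be admissible with constant $L$. By the three-lines theorem,
$$h(x)=\sup_y\{u(z)+\tfrac12\operatorname{Re}(z-x_0)^2\}$$
is convex. It is at most $(x-x_0)^2/2$ on $J$, with equality at the interior point $x_0$. Hence $h\ge0$, and $0\le h(x_0/2)\le x_0^2/4-L/2$.

**ii.** In this part $A>B>0$ are arbitrary numbers. Put $R_0=A\sqrt{A^2-B^2}$ and, using the principal square root,
$$Q(z)=A\sqrt{\frac{B^2-z^2}{A^2-z^2}},\qquad Q(z)^2=A^2+\frac{R_0^2}{z^2-A^2},\qquad L(A,B)=\int_0^BQ(x)\,dx.$$

Define $v(z)=\operatorname{Re}\int_B^zQ$ in the closed first quadrant, and extend it evenly in $x$ and $y$. It is continuous, vanishes on $[B,A]$ and is negative on $[0,B)$. In the quadrant, $v_x-iv_y=Q$. So $v_y>0$ on the upper side of $(B,A)$, $v_y=0$ on the rest of the positive axis, and $v_x>0$ on the right side of the imaginary axis. Hence $v$ is subharmonic, and it is harmonic in the right half-plane off $[B,A]$.

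The function $|z|^2-2v$ tends to infinity, so it has a minimum on $\{x\ge0\}$. The minimum is not on the imaginary axis, from which the function decreases to the right. It is not on $[B,A]$, since the values just left of $B$ are smaller. It is therefore attained where $Q(z)=\bar z$.

These points form the Jordan curve $\Gamma=\{x>0,\ |z^2-A^2|=R_0\}$, which surrounds $[B,A]$. The gradient vanishes along $\Gamma$, so $|z|^2-2v$ is constant there. At $x_*=\sqrt{A^2-R_0}\in\Gamma$ its value is $x_*^2+2\int_{x_*}^BQ$.

The graph of $Q$ on $[0,B]$ is an arc of $(A^2-x^2)(A^2-y^2)=R_0^2$. It is symmetric about the diagonal and crosses it at $x_*$. So the constant equals the area $L(A,B)$, and
$$2v(z)\le|z|^2-L(A,B),\quad\text{with equality on }\Gamma.$$
Taking $A=1/\kappa$ and $B=1$ gives $\Phi(\kappa,\infty)\ge L(1/\kappa,1)$, which is the stated integral.

Suppose that an admissible $u$ had constant $L>L(A,1)$. Choose $B\in(1,A)$ with $L(A,B)<L$, and form the corresponding $v$. Then $u\le v$ on $\Gamma\cup[B,A]$, and hence inside $\Gamma$. So $u<0$ on $[x_*,B)$. On $[0,x_*]$ we have $2u\le x_*^2-L<0$. This contradicts $u(x_0)=0$.

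For $\kappa=0$, the locally uniform limit of $v$ as $A\to\infty$, with $B=1$, gives the lower bound. The upper bound follows from $\Phi(0,\infty)\le\Phi(\kappa,\infty)$.

**iii.** *The integral equation.* The kernel of $\mathcal K$ is at most $\{(1-sx)^{-1}+1\}/(2\pi)$. By Hilbert's inequality, its norm on $L^2(0,1)$ is at most $(\pi+1)/(2\pi)<2^{-1/2}$. So $f=\sum_{j\ge0}(2q\mathcal K^2)^j1$ is the unique solution.

Both $f$ and $g$ are power series in $s^2$ with positive coefficients, convergent for $|s|<T:=1/q$. Put
$$f_1=f(1),\qquad h=qg(1),\qquad L=f_1^2/2-h^2.$$
The series shows that $f_1$ and $h$ are continuous and strictly increasing in $q$, with $h\to0$ as $q\to0$. Also $h\ge\pi^{-1}\operatorname{artanh}q\to\infty$ as $q\to1$. It remains to show that $\Phi(0,h^2)=L$.

*The parametrisation.* For $\operatorname{Re}t>0$ define
$$Q(t)=\frac1\pi\int_0^1\frac{t\,f(s)\,ds}{t^2+s^2},\qquad w(t)=1+\frac{2q}\pi\int_0^1\frac{g(s)\,ds}{1+q^2t^2s^2},\qquad z(t)=w(t)-Q(t).$$
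These Cauchy integrals have analytic densities. They continue analytically across the imaginary axis, including $\infty$, except at $\pm i$ and $\pm iT$, and $z(\infty)=1$. At the exceptional points:

- near $i$, $w$ is holomorphic and $z=-\frac{if_1}{2\pi}\log(t-i)+O(1)$;
- near $iT$, $Q$ is holomorphic and $z=-\frac h\pi\log(t-iT)+O(1)$.

In both cases $z'$ is of the order of the reciprocal distance to the point. Write $z(t)=x+iy$ and $\psi(t)=\operatorname{Re}\int_\infty^tQ\,dz$. The boundary values at $t=is$ are as follows.

| range | $z$ | $Q$ | $2\psi$ |
|---|---|---|---|
| $0\le s<1$ | $x=f(s)/2$ | $\bar z$ | $x^2+y^2-L$ |
| $1<s<T$ | $x=f(s)$, $y=g(T/s)/s$ | $-iy$ | $h^2+y^2$ |
| $s>T$ | $y=0$ | $-ig(T/s)/s$ | $0$ |

The middle columns follow from the Sokhotski–Plemelj formula and the equations for $f$ and $g$. Integrating $\operatorname{Re}(Q\,dz)$ gives the last column up to constants, which we now check.

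Since $Q(iT)=-ih$, the function $\psi-hy$ is continuous at $iT$, with value $0$. This fixes the constant in the second row. Since $Q=w-z$ and $w(i)=f_1$, the function $2\psi+(x-f_1)^2-y^2$ is continuous at $i$, with value $h^2$. As $x\to f_1/2$ when $s\uparrow1$, the constant in the first row is $h^2-f_1^2/2=-L$. These two continuity statements also show that $2\psi-y^2$ is bounded on the half-plane.

*Univalence.* Traverse the boundary of the first $t$-quadrant positively, with small indentations at $iT$ and $i$. Its image first moves within the real axis from $f(0)/2$ far to the right. Because $f$ is strictly increasing, it then returns from right to left along the graph of a function $Y$ on $(f(0)/2,\infty)$. Here $Y=+\infty$ on $[f_1/2,f_1]$ represents the indentation at $i$.

For a non-real point $\zeta$ off the curve, count crossings of the vertical ray from $\zeta$ that points away from the real axis. For small indentations, the winding number is:

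- $1$ if $0<\operatorname{Im}\zeta<Y(\operatorname{Re}\zeta)$;
- $-1$ if $Y(\operatorname{Re}\zeta)<\operatorname{Im}\zeta<0$;
- $0$ otherwise.

The argument principle excludes $-1$. By the open mapping theorem, $z$ therefore maps the quadrant conformally onto
$$\Omega=\{x>f(0)/2,\ 0<y<Y(x)\}.$$
Since $y>0$ inside, $z$ is strictly monotone on the boundary arcs where it is real. It maps $(0,\infty)$ onto $(f(0)/2,1)$ and $i(T,\infty)$ onto $(1,\infty)$.

*An extremal function.* On $\overline\Omega$ put $v=\psi\circ z^{-1}$. On the rest of the first quadrant put $2v=|z|^2-L$ if $x<f_1/2$, and $2v=h^2+y^2$ if $x>f_1$. Extend $v$ evenly in $x$ and $y$.

In $\Omega$ we have $v_x-iv_y=Q$, so the table shows that $v$ is $C^1$ across the graph of $Y$. On the upper side of the real axis, $v_y=0$ for $|x|<1$ and $v_y>0$ for $|x|>1$. Hence $v$ is subharmonic.

We claim that $0\le v_x\le x$ in the first quadrant. Only $\Omega$ needs checking, and there $\operatorname{Re}Q>0$ by definition. The harmonic function $\operatorname{Re}(z-Q)$ is bounded below on the $t$-half-plane and has non-negative boundary values, so it is non-negative. This proves the claim.

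The inequality $v_x\le x$ gives $2v\le|z|^2-L$, because equality holds at $x=0$. The inequality $v_x\ge0$ bounds $v$ by its limit as $x\to\infty$. That limit is $hy$ for $0\le y\le h$ and $(h^2+y^2)/2$ for $y>h$. So $2v\le h^2+y^2$ everywhere and $v\le0$ on $\mathbb R$. Finally $v(1)=0$, and $v<0$ on $[0,1)$. Thus $v$ is admissible with constant $L$.

*Optimality.* Suppose that $u$ is admissible with a larger constant. Replacing $u$ by $\lambda^{-2}u(\lambda z)$, with $\lambda>1$ close to $1$, we may assume that the constant is at least $L$ and that $x_0<1$.

The function $u(z(t))-\psi(t)$ is subharmonic on the half-plane. It is bounded above because $2u\le h^2+y^2$ and $2\psi-y^2$ is bounded. By the table, it is non-positive on the boundary apart from four points, and hence throughout. So $u\le v$ on $(f(0)/2,1)$. On $[0,f(0)/2]$ we have $2u\le x^2-L=2v$. Thus $u<0$ on $[0,1)$, a contradiction.

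**iv.** The series gives $f_1=1+2q/\pi^2+O(q^2)$ and $h=q/\pi+O(q^2)$, which proves the expansion. The strict inequality follows because $\Phi(\kappa,\nu)\ge\Phi(0,\nu)$ and $\Phi$ is non-decreasing in $\nu$. ∎

### Proof of Theorem 6

Let $B$ satisfy (2), with $B^2=O(\Lambda)$. Suppose that $\hat\gamma$ keeps the Hill variance and satisfies (4). Then $e_n\le\varepsilon_n+2\sigma B/\sqrt k\le e^{-(1+o(1))\Lambda}$, so Lemma 5(ii) gives
$$\liminf\Phi(\kappa,\nu)B^2/\Lambda\ge1.\tag{15}$$

Conversely, assume (2), (3) and strict inequality in (15). For small $\eta$ and large $n$, Lemma 2 with $a=1-k^{-1/2}$ gives an estimator with bias at most $B$, risk at most $e^{\nu B^2}$ and
$$k\operatorname{Var}_\gamma\hat\gamma_a/\gamma^2\le1-k^{-1/2}+e^{-\Lambda}=1+\varepsilon_n.$$

For (i) and (ii), take $B=\kappa A$ with $0<\kappa<1$, and $\nu=\infty$. The function $\kappa^2\Phi(\kappa,\infty)$ increases strictly and continuously from $0$ to $1$. This proves (ii), and the lower bound in (i) along subsequences with $A\to\infty$. Along subsequences with $A$ bounded, use Lemma 5(i). The Hill estimator gives the upper bound in (i).

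For (iii), take $B=b\sqrt\Lambda$, $\kappa=0$ and $\nu=p/b^2$. The left side of (15) is $b^2\Phi(0,p/b^2)$, which settles $p=\infty$. For finite $p$ it equals $p\,\Phi(0,\nu)/\nu$.

The extremal functions in parts (i) and (iii) of Theorem 4 both vanish at $1$. Their convex combinations give $\Phi(0,s\nu)\ge s\Phi(0,\nu)+(1-s)/2$ for $0<s<1$. Hence the continuous function $\Phi(0,\nu)/\nu$ decreases strictly from $\infty$ to $0$. The critical value of $b$ is therefore the one stated. ∎

### Proof of Corollary 7

For fixed weights, the penalty multiplies the unpenalised slope by a number in $[0,1]$. So $|\hat\gamma-\gamma|$ is at most the sum of the absolute values of two linear forms in the $T_j-\gamma$, neither of which depends on $\lambda$. Their coefficients are $O(1/k)$, because $1-j/(k+1)\le W_j\le1$ keeps the weighted variance of the covariate bounded away from zero.

When $R=0$ we have $T_j=\gamma\xi_j\{1+O(|\beta|V^r)\}$. In the submodel of Lemma 5 it follows that
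$$k\,\mathbb E^\theta(\hat\gamma/\gamma-1)^2\le C(1+\theta^2).$$
This holds for every $\gamma_0$. It survives averaging over the weights and multiplication by $1+O(k^{-1/2})$.

The proof of Lemma 5 uses the risk only in this submodel, and it remains valid with $\theta$ restricted to $|\theta|\le\min(A,2B)$. On that range the risk is $O(B^2)$, so the lemma applies with exponent $\Phi(\max(\kappa,\frac12),0)=\frac12$. This proves (i). The argument for (15), with $B=b\sqrt\Lambda$, then forces $b^2\ge2$, which proves (ii). ∎

## References

[1] E. Ocran, R. Minkah, G. Kallah-Dagadu, K. Doku-Amponsah, Estimation of the tail index of Pareto-type distributions using regularisation, arXiv:2202.03319 (2022).

[2] B. M. Hill, A simple general approach to inference about the tail of a distribution, Ann. Statist. 3 (1975) 1163–1174.

[3] J. Beirlant, G. Dierckx, Y. Goegebeur, G. Matthys, Tail index estimation and an exponential regression model, Extremes 2 (1999) 177–200.

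[4] A. Feuerverger, P. Hall, Estimating a tail exponent by modelling departure from a Pareto distribution, Ann. Statist. 27 (1999) 760–781.

[5] J. Beirlant, G. Dierckx, A. Guillou, C. Stărică, On exponential representations of log-spacings of extreme order statistics, Extremes 5 (2002) 157–180.

[6] F. Caeiro, M. I. Gomes, D. Pestana, Direct reduction of bias of the classical Hill estimator, REVSTAT 3 (2005) 113–136.

[7] S. Buitendag, J. Beirlant, T. de Wet, Ridge regression estimators for the extreme value index, Extremes 22 (2019) 271–292.

[8] P. Hall, A. H. Welsh, Best attainable rates of convergence for estimates of parameters of regular variation, Ann. Statist. 12 (1984) 1079–1084.

[9] H. Drees, Minimax risk bounds in extreme value theory, Ann. Statist. 29 (2001) 266–294.

[10] Z. Zhou, Honest confidence sets for the tail index under second-order bias of unknown exponent, arXiv:2612.08077 (2026).

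[11] P. J. Bickel, Minimax estimation of the mean of a normal distribution subject to doing well at a point, in: Recent Advances in Statistics, Academic Press, 1983, 511–528.

[12] L. D. Brown, M. G. Low, A constrained risk inequality with applications to nonparametric functional estimation, Ann. Statist. 24 (1996) 2524–2535.

[13] A. Derumigny, J. Schmidt-Hieber, On lower bounds for the bias-variance trade-off, Ann. Statist. 51 (2023) 1510–1533.

[14] A. Jung, S. Schmutzhard, F. Hlawatsch, Z. Ben-Haim, Y. C. Eldar, Minimum variance estimation of a sparse vector within the linear Gaussian model: an RKHS approach, arXiv:1304.3886 (2013).

[15] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999) 221–253.

[16] Y. Polyanskiy, Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616 (2019).

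[17] M. Sakai, Regularity of a boundary having a Schwarz function, Acta Math. 166 (1991) 263–297.

[18] P. Ya. Polubarinova-Kochina, Theory of Ground Water Movement, Princeton University Press, 1962.

[19] T. Ohsawa, K. Takegoshi, On the extension of $L^2$ holomorphic functions, Math. Z. 195 (1987) 197–204.

[20] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.
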